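# Short proofs for the minima of geodesic and chordal cost in the 3-pose 2D pose-graph SLAM problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Zhao, Zhao and Huang showed that a planar pose graph with three poses has two suboptimal local minima under *geodesic* cost, even when its measurements are perfect. We give a short, self-contained proof. The errors around the loop have a known sum, which bounds the cost from below by a function of one angle. This function has slopes $-2\pi$ and $\pi$ at the ends of its interval, whatever the geometry, so its minimum is interior. No matrix least squares, second derivatives or case distinctions are needed. We also derive the two companion theorems on *chordal* cost from one half-angle identity, without listing critical points.

*Keywords* — Pose-graph SLAM, local minima

## I. Introduction

In pose-graph Simultaneous Localization and Mapping (SLAM), a robot's trajectory is recovered by fitting its poses to relative measurements [1]. The resulting least-squares problem is nonconvex, and its minima depend on how orientation error is measured. Geodesic cost uses the angle difference, wrapped to $[-\pi,\pi)$. Chordal cost uses the Frobenius distance between rotation matrices.

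Much of this behavior is already visible with three poses. Wang et al. [2] reduced that problem to one dimension, treating the angle errors as unwrapped, and a related reduction appears in [3]. Kong et al. [4] took the wrap into account. Their main theorem says that geodesic cost has two suboptimal local minima even for perfect measurements. Their proof, the only one we know of, solves two matrix least-squares problems, imports a formula from [3], and identifies a phase by plane geometry. It then finds a critical point with positive second derivative in each of two parameter ranges.

For chordal cost, [4] shows that the minimum is unique when measurements are perfect, and that large noise can destroy uniqueness. Both proofs list the critical points and test their Hessians. Zhao and Zhou [5] use the same method for the equivalent system of three Kuramoto oscillators. The uniqueness statement also follows from Wu's much more general theorem on couplings of rank-width one [6].

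This paper simplifies the proofs of all three theorems of [4]:

- We prove the geodesic theorem by minimizing the full six-dimensional cost over an open set. The only tools are a sum-of-squares identity and the signs of two slopes.
- We prove both chordal theorems by writing the cost as a quadratic polynomial on a square. No derivative is taken.
- As an illustration, we apply the geodesic argument to a family of graphs with $m+2$ poses, where it gives at least $2^m$ suboptimal local minima.

The division into regions and the idea of reducing to one angle come from [4] and [2]. Spreading a loop's error over its edges is a standard device; see, for example, [7], [8]. None of the cited results is used in our proofs.

Section II sets up the problem and eliminates the positions. Sections III and IV treat geodesic and chordal cost. Section V compares the proofs and gives examples, and Section VI concludes. The proofs of the theorems are completed in the appendix.

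## II. The 3-pose problem and its two cost functions

### A. Notation

We write $R(\phi)$ for the planar rotation by $\phi$, and $\mathrm{wrap}(\phi)$ for the representative of $\phi$ modulo $2\pi$ in $[-\pi,\pi)$. A semicolon stacks vectors. Local minima are always unconstrained, with angles ranging over $\mathbb R$.

### B. Poses, measurements and costs

Pose $i\in\{0,1,2\}$ has position $p_i\in\mathbb R^2$ and orientation $\phi_i$. We fix $p_0=0$ and $\phi_0=0$, so the unknowns are $P=[p_1;p_2]$ and $\Phi=[\phi_1;\phi_2]$. Each edge $(i,j)\in\{(0,1),(1,2),(0,2)\}$ carries a measured relative position $p_{ij}\neq0$ and a measured relative angle $\phi_{ij}$. Put $R_i=R(\phi_i)$ and $R_{ij}=R(\phi_{ij})$. The position cost, geodesic cost and chordal cost are

$$
\begin{aligned}
F_p&=\sum_{(i,j)}\big|p_{ij}-R_i^{\top}(p_j-p_i)\big|^2,\\
F&=F_p+\sum_{(i,j)}\mathrm{wrap}(\phi_{ij}-\phi_j+\phi_i)^2,\\
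G&=F_p+\sum_{(i,j)}\tfrac12\|R_iR_{ij}-R_j\|_F^2 .
\end{aligned}
$$

Taking unit variances loses no generality. If positions have variance $\sigma_p^2$ and angles have variance $\sigma_\phi^2$, multiply the cost by $\sigma_\phi^2$ and all lengths by $\sigma_\phi/\sigma_p$.

The angle errors around the loop $0\to1\to2\to0$ are

$$
\alpha=\phi_{01}-\phi_1,\qquad \beta=\phi_{12}-\phi_2+\phi_1,\qquad \gamma=\phi_2-\phi_{02}.
$$

Their sum is the constant $\varepsilon=\phi_{01}+\phi_{12}-\phi_{02}$. The square $\mathcal S=\{\Phi:|\alpha|\le\pi,\ |\gamma|\le\pi\}$ covers one period of both costs. We assume that

$$
p_{02}=p_{01}+R_{01}p_{12},\tag{1}
$$

and we call the measurements *perfect* if also $\varepsilon=0$. In that case both costs vanish at the true poses $P=[p_{01};p_{02}]$, $\Phi=[\phi_{01};\phi_{02}]$.

**Remark 1.** In [4], only the condition $\varepsilon=0$ is displayed. Condition (1) is used there too, both for zero cost at the true poses and in the geometry of [4, Proposition 1]. Section V shows that the geodesic theorem fails if it is dropped.

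### C. Eliminating the positions by summing errors

**Lemma 1.** If vectors $e_1,\dots,e_n$ have sum $d$, then $\sum|e_i|^2\ge|d|^2/n$, with equality exactly when every $e_i=d/n$.

*Proof.* Expanding gives $\sum|e_i-d/n|^2=\sum|e_i|^2-|d|^2/n$. ∎

Rotations preserve length, so $F_p$ is the sum of the squared lengths of

$$
p_{01}-p_1,\qquad R_1p_{12}-p_2+p_1,\qquad p_2-p_{02}.
$$

By (1), these vectors sum to $d=(R_1-R_{01})p_{12}$. The law of cosines gives $|d|^2=2|p_{12}|^2(1-\cos\alpha)$. Hence, by Lemma 1,

$$
F_p\ \ge\ 2a(1-\cos\alpha),\qquad a:=|p_{12}|^2/3,\tag{2}
$$

with equality exactly at $P^\star(\phi_1)=[p_{01}-d/3;\ p_{02}+d/3]$.

As in [4], we write $f(\Phi)=\min_PF(P,\Phi)$ and $g(\Phi)=\min_PG(P,\Phi)$. Both minima are attained at $P^\star(\phi_1)$.

## III. Finding local minima of geodesic cost

### A. Bounding $F$ by a function of one angle

Let the measurements be perfect. For $k=\pm1$, let $\mathcal R_k$ be the open corner triangle of $\mathcal S$ on which $k\beta<-\pi$. These are the regions $\mathcal R_{\pm1}$ of [4]. In the coordinates $u=k\alpha$ and $v=k\gamma$, we have $k\beta=-u-v$, so

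$$
\mathcal R_k=\{0<u<\pi,\ \ \pi-u<v<\pi\}.
$$

On this triangle the three wrapped errors have magnitudes $u$, $v$ and $2\pi-u-v$. The last two sum to $2\pi-u$. Lemma 1 and (2) therefore give, on all of $\mathbb R^4\times\mathcal R_k$,

$$
F(P,\Phi)\ \ge\ f(\Phi)\ \ge\ q(u):=2a(1-\cos u)+u^2+\tfrac12(2\pi-u)^2.\tag{3}
$$

Both inequalities are equalities when $P=P^\star(\phi_1)$ and $v=\pi-u/2$.

### B. Main result: Two suboptimal local minima of $F$

**Theorem 1** ([4, Theorem 1])**.** *For perfect measurements, each of $\mathcal R_1$ and $\mathcal R_{-1}$ contains a suboptimal local minimum $\Phi^\star$ of $f$. For each of them, $(P^\star(\phi_1^\star),\Phi^\star)$ is a suboptimal local minimum of $F$.*

The reason is that the position term of $q$ has zero slope at both $u=0$ and $u=\pi$. The angle terms alone thus force the minimum of $q$ on $[0,\pi]$ into the interior, however large $a$ is.

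## IV. Finding the minima of chordal cost

We have $\frac12\|R(\phi)-R(\psi)\|_F^2=2-2\cos(\phi-\psi)$. With $b=a+1$, it follows from (2) that

$$
g=2b(1-\cos\alpha)+4-2(\cos\beta+\cos\gamma).
$$

Up to an additive constant, this is the function analyzed in [4, Section IV], both with and without noise. Put $s=(\gamma-\beta)/2$. Then $\gamma=s+(\varepsilon-\alpha)/2$, so $(\alpha,s)$ are affine coordinates on the $\Phi$-plane. The sum-to-product formula gives

$$
\frac g4=1+b\sin^2\frac\alpha2-\cos\frac{\varepsilon-\alpha}2\,\cos s.\tag{4}
$$

### A. Main result: Uniqueness of the minimum of $G$

**Theorem 2** ([4, Theorem 2])**.** *For perfect measurements, $[\phi_{01};\phi_{02}]$ is the only local minimum of $g$ in $\mathcal S$. The true poses are the only local minimum of $G$ in $\mathbb R^4\times\mathcal S$.*

The same identity shows that uniqueness is lost when the angle measurements disagree by half a turn.

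**Theorem 3** ([4, Theorem 3])**.** *If $\varepsilon=(2n+1)\pi$ for an integer $n$, then $g$ has exactly two global minima modulo $2\pi$. In particular, it has distinct global minima in $\mathcal S$.*

## V. Discussion and Examples

The whole proof of Theorem 1 consists of Sections II-C and III-A and the first proof in the appendix. The function $q$ is the one-dimensional cost $f_{1,k}$ of [4] in a different coordinate. The savings lie in how it is obtained and how it is used, as Table I shows.

**Table I. Steps in the two proofs of Theorem 1**

| Step | In [4] | Here |
|---|---|---|
| Eliminate $P$ | Least squares with a $6\times6$ matrix, and [3, Theorem 1] | Three errors with known sum |
| Find the phase of the position term | Proposition 1: a diagram and arctangent identities | Not needed |
| Eliminate $\phi_2$ | A second matrix least-squares problem | Two errors with known sum |
| Produce a minimum | Proposition 2, second derivatives, two parameter ranges | Two slopes, independent of $a$ |
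| Return to $F$ | Lemma 2, applied twice to auxiliary costs | (3) already bounds $F$ |
| Show suboptimality | Lemma 3: comparison of two branches | The cost is positive |

*An exact example.* Take $|p_{12}|^2=3\pi/4$. Then $q'(u)=3u-2\pi+\frac\pi2\sin u$ is increasing and vanishes at $\pi/2$. The two suboptimal minima are at $\Phi=[\phi_{01}-k\pi/2;\ \phi_{02}+3k\pi/4]$, and each has cost $\pi/2+11\pi^2/8$.

*Failure without (1).* Keep $\varepsilon=0$, but take $p_{02}=p_{01}+R(\phi_{01}+\pi/2)p_{12}$ with $|p_{12}|^2=12$. The argument of Section II-C now gives $\min_PF_p=8(1+\sin\alpha)$. At a local minimum of $f$ in $\mathcal R_1$ we would have $v=\pi-u/2$, and $u\in(0,\pi)$ would locally minimize $8\sin u+u^2+\frac12(2\pi-u)^2$. This requires $8\cos u=2\pi-3u$ and $0<8\sin u\le3$. Squaring and adding gives $64\le4\pi^2+9$, which is false. So $\mathcal R_1$ contains no local minimum.

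*More poses.* Since the proof checks only two slopes, it carries over to the following graphs, which are of the "two anchor" type considered in [2].

**Proposition 1.** *Let $m\ge1$, and consider poses $0,\dots,m+1$ with edges $(0,1)$, $(0,j)$ and $(1,j)$ for $2\le j\le m+1$. If the measurements on every triangle $(0,1,j)$ are perfect, then the geodesic cost has at least $2^m$ suboptimal local minima modulo $2\pi$.*

## VI. Conclusion

The suboptimal minima of geodesic cost in the 3-pose problem come from two facts. The wrap allows the angle errors to sum to $\pm2\pi$, and the position term cannot push the resulting minimum out of its triangle. For chordal cost, one half-angle identity accounts for both uniqueness and its failure. Both arguments use the fact that the last orientation does not enter the position cost, so general pose graphs will need further ideas.

## Appendix

*Proof of Theorem 1.* Fix $k=\pm1$, and let $u^\star$ minimize $q$ on $[0,\pi]$. Since $q'(u)=2a\sin u+3u-2\pi$, we have

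$$
q'(0)=-2\pi<0<\pi=q'(\pi),
$$

so $0<u^\star<\pi$. The point $\Phi^\star$ with $(u,v)=(u^\star,\pi-u^\star/2)$ therefore lies in $\mathcal R_k$.

By (3), $F\ge f\ge q(u^\star)$ throughout the open set $\mathbb R^4\times\mathcal R_k$, with equality at $(P^\star(\phi_1^\star),\Phi^\star)$. Hence this point is a local minimum of $F$, and $\Phi^\star$ is a local minimum of $f$. Both are suboptimal, because $q(u^\star)>0$ while the true poses have cost $0$. ∎

*Proof of Theorem 2.* Put $x=\cos(\alpha/2)$ and $y=\cos s$. For $\varepsilon=0$, identity (4) reads

$$
g/4=1+b-(bx^2+xy).
$$

Cosine is an open map from $\mathbb R$ onto $[-1,1]$ with its relative topology. A local minimum of $g$ thus gives a local maximum of $bx^2+xy$ relative to the square $[-1,1]^2$. Strict convexity in $x$ forces $x=\pm1$. The polynomial is then linear in $y$ with slope $x$, which forces $y=x$.

So the local minima of the nonnegative function $g$ are exactly its zeros. These are given by $\cos\alpha=\cos\beta=\cos\gamma=1$, which in $\mathcal S$ means $\alpha=\gamma=0$.

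If $(P,\Phi)$ is a local minimum of $G$, convexity in $P$ gives $P=P^\star(\phi_1)$. Since $P^\star$ is continuous, $\Phi$ is a local minimum of $g$. The claim for $G$ follows. ∎

*Proof of Theorem 3.* Put $x=\cos\frac{\varepsilon-\alpha}{2}=(-1)^n\sin\frac\alpha2$ and $y=\cos s$. By (4),

$$
\frac g4=1+b\Big(x-\frac y{2b}\Big)^2-\frac{y^2}{4b}\ \ge\ 1-\frac1{4b},
$$

with equality exactly when $(x,y)=\pm(1/(2b),\,1)$. For each sign, $x$ determines a single $\alpha\in[-\pi,\pi]$, and $y$ then determines $\gamma$ modulo $2\pi$. The two values of $\alpha$ are $\pm2\arcsin(1/(2b))$, which are distinct modulo $2\pi$ because $b>1$. ∎

*Proof of Proposition 1.* Identify $\mathbb R^2$ with $\mathbb C$, and put $z_i=p_i-p_{0i}$ and $\lambda=e^{\mathrm i\phi_1}-e^{\mathrm i\phi_{01}}$. The position cost is

$$
|z_1|^2+\sum_{j\ge2}\big(|z_j|^2+|\lambda p_{1j}-z_j+z_1|^2\big).
$$

Rescaling the $z_i$ by $\lambda$ shows that its minimum is $a'|\lambda|^2=2a'(1-\cos\alpha)$ for a constant $a'\ge0$.

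Choose $k=\pm1$ and a set $J\subseteq\{2,\dots,m+1\}$ of size $\ell$, where $1\le\ell\le\lceil m/2\rceil$. Put $u=k\alpha$ and $v_j=k(\phi_j-\phi_{0j})$. Consider the open set defined by

$$
0<u<\pi,\qquad \pi-u<v_j<\pi\ \ (j\in J),\qquad -\pi<v_j<\pi-u\ \ (j\notin J).
$$

By Lemma 1, the cost on this set is at least

$$
2a'(1-\cos u)+u^2+\tfrac{\ell}2(2\pi-u)^2+\tfrac{m-\ell}2\,u^2 .
$$

For each $u$, equality is attained within the set by optimal positions together with $v_j=\pi-u/2$ for $j\in J$ and $v_j=-u/2$ otherwise. The bound has slope $-2\pi\ell<0$ at $u=0$ and slope $(m+2-2\ell)\pi>0$ at $u=\pi$. As in Theorem 1, the set contains a local minimum of positive cost, while the true poses have cost $0$.

These open sets are disjoint modulo $2\pi$. More than half of the $2^m$ subsets have size at most $\lceil m/2\rceil$, so there are at least $2^{m-1}$ nonempty choices of $J$ for each of the two signs $k$. ∎
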